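\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\post}{\mathit{post}}
\newcommand{\mnt}{\mathit{mnt}}
\newcommand{\Summ}{\mathsf{Summ}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vt}{\mathbf{t}}

\title{A Short Soundness Proof for Summaries of\\ Non-Recursive Hierarchical Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To reason about a goal without decomposing it, an agent needs a summary of what the goal requires and what it brings about. De Silva, Sardina and Padgham gave an algorithm that extracts such summaries from plan hierarchies with first-order variables. Their main theorem says that it is sound for coherent, non-recursive libraries of sequential plans. This paper gives a short, self-contained proof of that theorem, for the same algorithm and under the same assumptions. One invariant, which bounds the final state of an execution from below and from above, takes the place of four lemmas and a five-case induction. It also closes a gap in one of those lemmas.
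\end{abstract}

\section{INTRODUCTION}

This paper gives a short proof that the summaries computed by de Silva, Sardina and Padgham~\cite{dsp} are correct. In Hierarchical Task Network (HTN) planning and Belief-Desire-Intention (BDI) agent programming, a goal is specified by the rules that decompose it. From these rules, the algorithm of~\cite{dsp} derives a precondition for each goal, a set $M$ of \emph{must literals} that hold however the goal is achieved, and a set $N$ of \emph{mentioned literals}.

Summaries of propositional hierarchies go back to Clement et al.~\cite{clement} and Thangarajah et al.~\cite{thangarajah}, and Tsuneto et al.~\cite{tsuneto} extract weaker information from hierarchies with variables. More recently, Olz et al.~\cite{olz21,olz25} have inferred preconditions and effects in ground HTN domains that may be recursive, using different procedures. For the first-order algorithm of~\cite{dsp}, the only soundness proof that we know of is its authors' own~\cite[Theorem~3]{dsp}. It is an induction with five cases, resting on separate lemmas for primitive programs, plan-bodies, the effects of goals, and the preconditions of goals.

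The difficulty is that $M$ and $N$ depend on each other. A must literal of one step is dropped if a later step mentions something that could undo it, and a mentioned literal is dropped if a later step must undo it. We regard a state as the set of ground literals true in it, and prove that whenever the instance $\theta$ of a goal takes state $s$ to state $s'$,
\[
M\theta\ \subseteq\ s'\ \subseteq\ s\cup[N\theta],
\]
where $[L]$ is the set of ground instances of literals in $L$. Each inclusion for a goal follows in a few lines from the two inclusions for its steps.

The idea of showing that the mentioned literals account for every change is due to~\cite{dsp}, where it is called \emph{capturing}. Our right-hand inclusion sharpens it by applying to $N$ the same $\theta$ as to $M$. The other ingredients are also familiar. Bounds by definite and possible effects appear in the gen and kill sets of data-flow analysis~\cite{aho} and in the action descriptions of Marthi et al.~\cite{marthi}, and examining the last step that establishes a literal is a standard argument in planning (cf.~\cite{chapman}).

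Our contributions are thus the following. First, we prove the soundness theorem of~\cite{dsp} in full, under its assumptions of sequential plan-bodies, coherence and no recursion, without using any result of that paper. The proof consists of Section~\ref{sec:sound} and the single lemma in the Appendix. Second, we show by an example that capturing, as originally defined, is too weak to carry the original induction.

\section{THE HIERARCHICAL FRAMEWORK}\label{sec:frame}

We work in the fragment of CANPlan~\cite{canplan} used in~\cite{dsp}. A \emph{belief base} $\mathcal B$ is a set of ground atoms. We identify it with its \emph{state}, the set of ground literals $\mathcal B\cup\{\neg b\mid b\notin\mathcal B\}$. Writing $\overline{l}$ for the complement of a literal $l$, a state contains exactly one of $g$ and $\overline g$ for each ground literal $g$. A \emph{grounding} of an expression is a substitution that maps its free variables, and no others, to ground terms. We write $s\models\phi$ if some grounding of $\phi$ makes it true in $s$.

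The \emph{primitive programs} are tests $?\phi$, belief updates $+b$ and $-b$, and actions. The \emph{action-library} $\Lambda$ gives each action a precondition, an add list $\Phi^+$ and a delete list $\Phi^-$, all of whose free variables are parameters of the action. The \emph{postcondition} $\post(P)$ of these four kinds of program is, respectively, $\emptyset$, $\{b\}$, $\{\neg b\}$, and $\Phi^+\cup\{\neg b\mid b\in\Phi^-\}$ instantiated with the action's arguments.

A \emph{plan-library} $\Pi$ is a finite set of \emph{plan-rules}
\[
e(\vx):\psi\leftarrow P_1;\ldots;P_n .
\]
The head $e(\vx)$ is an \emph{event-goal type}, with $\vx$ a vector of distinct variables, and $\psi$ is the \emph{context condition}. Each \emph{step} $P_i$ of the body is either a primitive program or a call $!f(\vt)$ to an event-goal. Both $\psi$ and the body may contain variables outside $\vx$. We rename variables so that all rules for one type have the same head, which we often abbreviate to $e$.

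A \emph{successful HTN execution} of a program is a finite sequence of transitions that reduces it to the empty program. A primitive program needs one transition: a test requires its formula to hold and changes nothing, $+b$ inserts $b$, $-b$ removes $b$, and an action requires its precondition to hold and turns $\mathcal B$ into $(\mathcal B\setminus\Phi^-)\cup\Phi^+$. A call is replaced by the list of its rules, instantiated with its arguments, and then one rule whose context condition holds is selected and its body is run. The other rules play no further part, as HTN executions have no failure recovery. A sequence runs its steps in turn. We say that $P$ \emph{takes $s$ to $s'$} if it has a successful HTN execution that starts in $s$ and ends in $s'$.

\section{ASSUMPTIONS}\label{sec:assum}

We adopt the three standing assumptions of~\cite{dsp}. First, $\Pi$ is \emph{non-recursive}: its event-goal types have \emph{ranks} in $\mathbb N_0$ such that the rules for a type only call types of lower rank. Second, $\Lambda$ is \emph{coherent}: a ground action with a consistent precondition has a consistent postcondition. Third, $\Pi$ is \emph{coherent}: if the head and context condition of a rule are grounded so that the condition is true in $s$, then the corresponding instance of the body has a successful HTN execution from $s$, for some values of any variables left in it.

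A variable has one value throughout each use of a rule. We record these values when the rule is selected, so that executed programs are ground.\footnote{This is also the reading in~\cite{dsp}: the proof of Lemma~8 there treats the selected body as ground, and the algorithm lets $-q(Z)$ cancel an earlier $+q(Z)$. If some variables are bound later, by a test or a subgoal, write their eventual values into the execution from the start, and give arbitrary values to those that are never bound. The sequence of states is unchanged, and our argument about effects never consults a test or a context condition.}
Two facts can now be read off the transitions.

\begin{description}
\item[(E1)] If a ground primitive program $P$ takes $s$ to $s'$, then
\[
\post(P)\subseteq s'\subseteq s\cup\post(P).
\]
For an action, the first inclusion uses the coherence of $\Lambda$: the precondition holds in $s$, so the add and delete lists are disjoint.

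\item[(E2)] Let $\theta$ be a grounding of a type $e$. Then $!e\theta$ takes $s$ to $s'$ if and only if there are a rule $r=(e:\psi\leftarrow P_1;\ldots;P_n)$, a grounding $\sigma$ of $r$ that extends $\theta$, and states $s=s_0,\ldots,s_n=s'$, such that $s\models\psi\sigma$ and each $P_i\sigma$ takes $s_{i-1}$ to $s_i$. The executions of the steps are proper parts of the execution of $!e\theta$, and so are shorter.
\end{description}

\section{SUMMARY INFORMATION}

We next recall from~\cite{dsp} what is required of a summary. Let $e(\vx)$ be an event-goal type.

\begin{definition}[Precondition]
A formula $\phi$ is a \emph{precondition} of $e$ if $!e\theta$ takes $s$ to some state whenever $\theta$ is a grounding of $e$ and $s\models\phi\theta$.
\end{definition}

\begin{definition}[Must Literal]
A literal $l$ whose variables are among $\vx$ is a \emph{must literal} of $e$ if $l\theta\in s'$ whenever $\theta$ is a grounding of $e$ and $!e\theta$ takes some state to $s'$.
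\end{definition}

\begin{definition}[Mentioned Literal]
For a primitive program, $\mnt(P)=\post(P)$. For an event-goal, $\mnt(e)=\mnt(!e(\vt))$ consists of all instances, ground or not, of literals in $\mnt(P_i)$, where $P_i$ ranges over the steps of the rules for $e$.
\end{definition}

\begin{definition}[Summary Information]
A tuple $\langle e,\phi,M,N\rangle$ is \emph{summary information} of $e$ if $\phi$ is a precondition of $e$, every member of $M$ is a must literal of $e$, and $N\subseteq\mnt(e)$.
\end{definition}

\section{EXTRACTING SUMMARY INFORMATION}

In this section we restate the algorithm $\Summ(\Pi,\Lambda)$ of~\cite{dsp} as equations, illustrate it, and prove it sound. Our $M$ and $N$ are written $L^{mt}$ and $L^{mn}$ there.

\textbf{The main loop} (Algorithm~1 of~\cite{dsp}) visits each type $e$ mentioned in $\Pi$ once, in order of increasing rank. It summarises the bodies of the rules for $e$, and combines the results into a tuple $\langle e,\phi_e,M_e,N_e\rangle$. These tuples form the output.

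\textbf{Plan-bodies} (Algorithm~2). Let $r$ be a rule with body $P_1;\ldots;P_n$. If $P_i$ is primitive, put $M_i=N_i=\post(P_i)$. If $P_i$ is a call $!f(\vt)$ of type $f(\vy)$, obtain $M_i$ and $N_i$ from $M_f$ and $N_f$ by simultaneously replacing $\vy$ with $\vt$ and renaming all other variables to \emph{fresh} ones, which do not occur in $r$. Then
\begin{align}
M_r&=\bigcup_i\{\,l\in M_i\mid \overline l\text{ shares no instance with a literal of }\textstyle\bigcup_{j>i}N_j\,\},\label{eq:M}\\
N_r&=\bigcup_i\{\,l\in M_i\cup N_i\mid \overline l\notin\textstyle\bigcup_{j>i}M_j\,\}.\label{eq:N}
\end{align}
In the terminology of~\cite{dsp}, equation~\eqref{eq:M} discards the literals that are \emph{may undone} and~\eqref{eq:N} those that are \emph{must undone}. The first test is phrased there as unifiability after renaming apart, which is the same as sharing an instance.

\textbf{Event-goals} (Algorithm~3). Let $r$ range over the rules for $e(\vx)$, and let $\psi_r$ be the context condition of $r$. Then
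\begin{equation}\label{eq:e}
\phi_e=\bigvee_r\psi_r,\qquad
M_e=\Bigl\{l\in\bigcap_r M_r\Bigm|\mathit{vars}(l)\subseteq\vx\Bigr\},\qquad
N_e=\bigcup_r N_r .
\end{equation}
If $e$ has no rules, then $\phi_e=\mathit{false}$ and $M_e=N_e=\emptyset$.

\subsection{An illustrative example}

Consider the two rules
\[
f(X,Y):\mathit{true}\leftarrow +p(Y),\qquad
e(U,V):\mathit{true}\leftarrow\ !f(U,V);\,-p(U).
\]
Here $M_f=N_f=\{p(Y)\}$. In the second rule, $p(V)$ is discarded by~\eqref{eq:M}, since $U$ and $V$ might be equal, but kept by~\eqref{eq:N}, since they might differ. Hence $M_e=\{\neg p(U)\}$ and $N_e=\{p(V),\neg p(U)\}$.

The example also shows why our invariant applies $\theta$ to $N$. In~\cite[Definition~7]{dsp}, a set $N$ \emph{captures} a program if every literal made true by a successful execution of a ground instance of the program lies in $[N]$. Lemma~7 there asserts that, given summary information for the steps of a body in which the mentioned literals capture those steps, the set computed by~\eqref{eq:N} captures the body. Now $\langle f(X,Y),\mathit{true},\emptyset,\{p(X)\}\rangle$ is summary information of $f$, and $\{p(X)\}$ captures $f$. From this tuple, \eqref{eq:N} yields just $\{\neg p(U)\}$ for the second body. Yet running that body with $U=a$ and $V=b$ from the empty belief base makes $p(b)$ true. So the lemma fails as stated. The algorithm never produces this tuple, but capturing cannot rule it out, because it does not distinguish $p(X)$ from $p(Y)$. The set $[N\theta]$ does.

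\subsection{Soundness and Completeness}\label{sec:sound}

The following is Theorem~3 of~\cite{dsp}. It says that every event-goal type receives one summary, and that this summary is correct.

\begin{theorem}\label{thm:main}
Let $\Pi$ be a coherent, non-recursive plan-library and $\Lambda$ a coherent action-library, as in Sections~\ref{sec:frame} and~\ref{sec:assum}, and let $e$ be an event-goal type mentioned in $\Pi$. Then $\Summ(\Pi,\Lambda)$ contains exactly one tuple $\langle e,\phi_e,M_e,N_e\rangle$ for $e$, and it is summary information of $e$. In particular, $N_e\subseteq\mnt(e)$.
\end{theorem}

\begin{proof}
The main loop visits $e$ once, after all the types that its rules call, so the tuple exists and is unique.

\emph{Must literals.} By~\eqref{eq:e}, the variables of $M_e$ are parameters of $e$. By Lemma~\ref{lem:inv} in the Appendix, $M_e\theta\subseteq s'$ whenever a ground instance $!e\theta$ takes a state to $s'$.

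\emph{Precondition.} If $s\models\phi_e\theta$, then $s\models\psi_r\theta$ for some rule $r$ for $e$. Since $\Pi$ is coherent, a corresponding instance of the body of $r$ has a successful execution from $s$. By (E2), so does $!e\theta$.

\emph{Mentioned literals.} We show $M_e\cup N_e\subseteq\mnt(e)$ by induction on rank. By \eqref{eq:M}--\eqref{eq:e}, a literal of $M_e\cup N_e$ lies in $M_i\cup N_i$ for a step $P_i$ of a rule for $e$. Either $P_i$ is primitive and the literal is in $\post(P_i)$, or $P_i$ calls some $f$ and the literal is an instance of a member of $M_f\cup N_f\subseteq\mnt(f)$. As $\mnt(f)$ is closed under instances, in both cases the literal is in $\mnt(P_i)\subseteq\mnt(e)$.
\end{proof}

The completeness of the precondition~\cite[Theorem~4]{dsp} is the other direction of (E2): if $!e\theta$ has a successful execution from $s$, then $s\models\psi_r\theta$ for some $r$, and so $s\models\phi_e\theta$.

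\section{DISCUSSION \& FUTURE WORK}

We have derived the soundness of the algorithm of~\cite{dsp} from one invariant, which says that an event-goal obeys the same two bounds as a primitive program does in (E1), with $M$ and $N$ in place of the postcondition.

The proof of Lemma~\ref{lem:inv} uses neither the ranks nor the coherence of $\Pi$. From~\eqref{eq:e}, it needs only that $M_e$ is contained in its right-hand side and that $N_e$ contains its right-hand side, up to renaming of variables outside $\vx$. Any family of sets satisfying these inclusions therefore gives correct must literals even when $\Pi$ is recursive, provided $\Lambda$ is coherent. Recursion is listed as future work in~\cite{dsp}, and it would be interesting to compute informative families of this kind without grounding the library. Partially ordered bodies would need a further argument, since (E2) relies on steps not being interleaved.

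\section*{Appendix}

It remains to prove the invariant. Recall that $[L]$ is the set of ground instances of literals in $L$.

\begin{lemma}\label{lem:inv}
In the setting of Theorem~\ref{thm:main}, let $\theta$ be a grounding of $e$. If $!e\theta$ takes $s$ to $s'$, then
\[
M_e\theta\ \subseteq\ s'\ \subseteq\ s\cup[N_e\theta].
\]
\end{lemma}

\begin{proof}
We use induction on the length of the execution, for all $e$ and $\theta$ at once. Take $r$, $\sigma$ and $s=s_0,\ldots,s_n=s'$ from (E2). Every step $P_i$ satisfies
\begin{equation}\label{eq:step}
M_i\sigma\ \subseteq\ s_i\ \subseteq\ s_{i-1}\cup[N_i\sigma].
\end{equation}
For a primitive step this is (E1). For a call $!f(\vt)$ of type $f(\vy)$ it is the induction hypothesis for $f$ and $\tau=\{\vy/\vt\sigma\}$: we have $M_i\sigma=M_f\tau$, and $[N_i\sigma]=[N_f\tau]$ because $\sigma$ leaves the fresh variables alone.

\emph{Left inclusion.} Let $l\in M_e$ and $g=l\theta=l\sigma$. By~\eqref{eq:e}, $l\in M_r$, so some step $i$ contributes $l$ to~\eqref{eq:M}. By~\eqref{eq:step}, $g\in s_i$, and hence $\overline g\notin s_i$. Since $\overline g$ is an instance of $\overline l$, the condition in~\eqref{eq:M} gives $\overline g\notin[N_j\sigma]$ for all $j>i$. By~\eqref{eq:step}, $\overline g$ therefore stays out of $s_{i+1},\ldots,s_n$. Thus $g\in s_n$.

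\emph{Right inclusion.} Let $g\in s_n\setminus s_0$, and let $i$ be the last step with $g\notin s_{i-1}$, so that $g$ belongs to $s_i,\ldots,s_n$. By~\eqref{eq:step}, $g$ is an instance of $l\sigma$ for some $l\in N_i$. Suppose that $\overline l\in M_j$ for some $j>i$. Then $\overline l\sigma\in s_j$ by~\eqref{eq:step}, so $l\sigma$ is ground and equals $g$. This puts both $g$ and $\overline g$ in $s_j$, which is impossible. Hence~\eqref{eq:N} keeps $l$, and $l\in N_r\subseteq N_e$. Since $\sigma$ extends $\theta$, we conclude that $g\in[N_e\theta]$.
\end{proof}

\end{document}
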